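# How Many Control Updates Does Dynamic Resource Allocation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciocan and Farias showed that reoptimization earns at least 0.342 times the hindsight optimum in a fluid allocation model, in the limit of infinitely many updates. Their demand rates are rectified Gaussian processes with constant mean and nondecreasing concave variance. They asked how many updates are needed. We answer the worst-case form of this question, up to logarithmic factors, for networks with $n$ sources and policies that hold allocation fractions fixed between updates. If the demand law is known, $\Theta(\sqrt{\log n})$ equally spaced updates are necessary and sufficient for a constant ratio. If it is unknown, every policy needs $\Omega(n)$ such updates, and $\Omega(\sqrt n)$ even if it may trigger updates whenever it likes. Within logarithmic factors of these counts, new policies earn a ratio of $0.342-\epsilon$ at every level of volatility. The main device is a family of Gaussian processes in which each member is imitated by a more volatile one.

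*Key words:* model predictive control; reoptimization frequency; lower bounds; network revenue management

## 1. Introduction

Consider a seller who faces $n$ streams of demand with randomly fluctuating rates. The seller decides what fraction of each stream to send to each of several products. Sales earn revenue and consume resources, and a product is withdrawn once a resource it needs runs out. The fractions can be set only $N$ times. Airline seat allocation, ad display and admission to a processing network all fit this description.

Ciocan and Farias [3] analyze a heuristic for this problem that needs no model of demand. For a broad Gaussian class with constant mean, it earns at least 0.342 times the hindsight optimum as $N\to\infty$. Less is known for finite $N$. They show that the heuristic can be arbitrarily bad when $N=1$, and for moving average demand they bound its additional loss by a term proportional to volatility. They leave the right choice of $N$ open, suggesting that volatility should determine it.

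A seller without a demand model does not know the volatility. We therefore ask how large $N$ must be for some policy to have a guarantee over the whole class. A finite number suffices, but it must grow with the network, and the rate of growth depends sharply on what the seller knows.

### 1.1. Contributions

Call a policy *informed* if it knows the demand law and *oblivious* otherwise. Call it *periodic* if its updates are equally spaced and *triggered* if it chooses their times adaptively. Under Assumption 2.1, and in the worst case over networks with $n$ sources, we obtain the following update counts.

| Policy | Necessary for any fixed positive ratio | Sufficient for ratio $0.342-\epsilon$ |
|---|---|---|
| Informed, periodic | $\Omega(\sqrt{\log n})$ | $O_\epsilon(\sqrt{\log n})$ |
| Oblivious, triggered | $\Omega(\sqrt n)$ | $O_\epsilon(\sqrt n\,\log^{3/4}n)$ |
| Oblivious, periodic | $\Omega(n)$ | $O_\epsilon(n\log^{3/2}n)$ |

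(i) *Lower bounds for all policies.* The necessary counts hold for randomized policies with unlimited computation that watch demand continuously. They use one network with $n$ products and $n$ resources. Its sources are independent, and their underlying Gaussian processes have mean one and time-invariant variance.

(ii) *Nearly matching policies.* The sufficient counts do not depend on volatility, correlation or the smoothness of sample paths. The informed policy uses only the expected total demand of each source. Knowing these $n$ numbers thus cuts the required number of periodic updates from at least order $n$ to order $\sqrt{\log n}$.

(iii) *The tradeoff below the threshold.* The best informed periodic ratio is $\Theta(\min\{1,N/\sqrt{\log n}\})$. Once $N$ exceeds an absolute constant, the best oblivious periodic ratio is $\min\{1,N/n\}$ to within a factor $O(\log^{3/2}n)$ on either side.

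### 1.2. Literature review

*Stochastic demand rates.* The closest results are Proposition 3.2 and Theorem 3.6 of [3], described above. Both concern a single heuristic. The constant 0.342 originates with Chen and Farias [2]. Later work on correlated demand, such as Jiang [6] and Li, Rusmevichientong and Topaloglu [8], assumes a known law and decides on each request separately. We know of no earlier lower bound on $N$ that covers all policies in the model of [3].

*Infrequent re-solving.* With deterministic arrival rates, very few re-solves give bounded loss over a horizon $T$. Jasin and Kumar [5] need $O(\log T)$ under nondegeneracy, and Bumpensanti and Wang [1] need $O(\log\log T)$ without it. Li, Wang and Zhang [7] obtain $O(\log\log T)$ for an unknown i.i.d. law of finite support, with cheap adjustments between solves. Ignorance of the law costs little in those results.

*Limited switches.* Simchi-Levi, Xu and Zhao [10] determine the regret rates of pricing with a switching budget under i.i.d. demand. Their critical budget grows with the number of resources because discrete price vectors must be mixed over time. Mixing is free in our model, and a single control is optimal in hindsight.

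*Borrowed tools.* Our lower bounds average over a prior, as in Yao [11]. Our policies approximate booking limits derived from a linear program, as studied by Cooper [4], and use entropy-regularized online learning [9]. The source-by-source comparison with the fluid optimum follows [3].

## 2. Model

We use the model of [3] with horizon $[0,1]$. Throughout, $n\ge2$. The letters $c,C$ denote positive absolute constants, and $C_\epsilon$ depends only on $\epsilon$.

**System.** A network has $n$ sources, finitely many edges and $K$ resources, with initial stock $x_0\in(0,\infty)^K$. Edge $e$ leaves source $i(e)$. A unit sold on it earns $p_e\ge0$ and consumes $A_e\in\mathbb R_+^K$. At least one price is positive.

**Demand.** Source $i$ receives demand at rate $\Lambda_{i,t}$. We adopt the hypotheses of Theorem 3.2 of [3].

**Assumption 2.1.** *We have $\Lambda_{i,t}=(\lambda_i+X_{i,t})^+$, where $\lambda_i>0$ is constant and $X$ is a centered Gaussian process in $\mathbb R^n$ with continuous paths. Each variance $\sigma_{i,t}^2=\operatorname{Var}X_{i,t}$ is nondecreasing and concave in $t$.*

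Write $D_i=\int_0^1\Lambda_{i,t}\,dt$ and $m_i=\mathbb E D_i$.

**Control.** A control is a vector $z\ge0$ with $\sum_{e:i(e)=i}z_e\le1$ for every $i$. Edge $e$ sells at rate $z_e\Lambda_{i(e),t}$ while all the resources it uses are in stock. A policy is a control process adapted to the history of $\Lambda$ and an independent random seed. We consider two classes:

- $\Pi_N$ contains the policies that are constant on each interval $[j/N,(j+1)/N)$. This is the class of [3], with randomization allowed.
- $\Pi_N^{\rm tr}$ contains the right-continuous, piecewise constant policies with at most $N$ pieces.

**The problem.** Define
$$V(u)=\max\Big\{\sum_e p_ey_e:\ y\ge0,\ \ \sum_eA_ey_e\le x_0,\ \ \sum_{e:i(e)=i}y_e\le u_i\ \ \forall i\Big\}.$$
This function is nondecreasing and concave, with $V(0)=0$. The expected revenue $J^\pi$ of any policy satisfies
$$J^\pi\le J^{\rm UB}:=\mathbb EV(D)\le V(m).$$
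Let $\mathcal N$ range over networks with $n$ sources and $\mathbb P$ over laws satisfying Assumption 2.1. We study
$$\rho^{\rm inf}(n,N)=\inf_{\mathcal N}\inf_{\mathbb P}\sup_{\pi\in\Pi_N}\frac{J^\pi}{J^{\rm UB}},\qquad 
\rho^{\rm obl}(n,N)=\inf_{\mathcal N}\sup_{\pi\in\Pi_N}\inf_{\mathbb P}\frac{J^\pi}{J^{\rm UB}}.$$
We define $\rho^{\rm tr}$ in the same way as $\rho^{\rm obl}$, with $\Pi_N^{\rm tr}$ in place of $\Pi_N$.

### 2.1. A hard network

**Example 2.1.** Each source has one edge, of price one, and $\lambda_i=1$. There are $n$ resources, each with stock 2. The consumption matrix is $A=I+\mathbf 1\mathbf 1^\top/n$.

Up to units, this is a processing network from §2.2 of [3]. Indeed, $A=(I-P)^{-1}$ for $P=\mathbf 1\mathbf 1^\top/(2n)$, so each fluid starts at its own station and half of all processed fluid is rerouted uniformly.

Two properties matter. First, all sales end at the first stock-out, which comes no later than the time at which some source has sold 2 units. Second, $V(u)\ge\sum_i\min\{u_i,1\}$. Since $\mathbb P(\Lambda_{i,t}\ge1)\ge1/2$, every admissible law with $\lambda_i=1$ has
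$$J^{\rm UB}\ge\sum_i\int_0^1\mathbb E\min\{\Lambda_{i,t},1\}\,dt\ge n/2. \tag{1}$$

## 3. Lower bounds on the number of updates

This section works in Example 2.1. We first show that total revenue is small if every unit of expected sales carries a proportional risk of a stock-out. We then construct demand with this property.

### 3.1. A competing-risks property

Fix an integer $M$, and put $h=1/M$ and $t_j=jh$. Let $\omega_1,\dots,\omega_n$ be independent random elements, where $\omega_i$ determines a continuous path $X_i$. For now the paths need not be Gaussian. Set
$$\Lambda_i=(1+X_i)^+,\qquad \mathcal H_{ij}=\sigma(X_{i,t}:t\le t_j),\qquad D_{ij}(d)=\int_{t_j}^{t_j+d}\Lambda_{i,t}\,dt .$$
Let $\mathcal T_i$ be an event determined by $\omega_i$. We say that *condition $(B,\delta)$* holds if, for all $i$, $0\le j<M$, $z\in[0,1]$ and $d\in[0,h]$, almost surely
$$\mathbb E\big[\mathbf 1_{\mathcal T_i}\min\{2,zD_{ij}(d)\}\,\big|\,\mathcal H_{ij}\big]\le B\,\mathbb P\big(zD_{ij}(d)>2\,\big|\,\mathcal H_{ij}\big)+\delta_{ij}. \tag{2}$$
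Here $\delta_{ij}\ge0$ is $\mathcal H_{ij}$-measurable, does not depend on $(z,d)$, and has mean at most $\delta$.

With regular conditional laws, (2) then holds for all $(z,d)$ simultaneously. To see this, approximate $(z,d)$ from below by rationals: the left side is continuous and the right side is monotone.

**Lemma 3.1 (Competing risks).** *Suppose that condition $(B,\delta)$ holds, and let $\mathrm{Err}=nM\delta+2\sum_i\mathbb P(\mathcal T_i^c)$.*

(i) *Every policy in $\Pi_M$ has expected revenue at most $B+\mathrm{Err}$.*

(ii) *If $\sup_t\Lambda_{i,t}\le H$ on $\mathcal T_i$ for each $i$, then every policy in $\Pi^{\rm tr}_N$ has expected revenue at most $NB+\mathrm{Err}+nNH/M$.*

*Proof.* Fix the random seed. Let $z_{ij}$ be the control of source $i$ at $t_j$, and let $E_j$ be the event that no stock-out has occurred by $t_j$. Define
$$T_{ij}=\min\big\{h,\ \inf\{d\le h:z_{ij}D_{ij}(d)\ge2\}\big\},\qquad U_{ij}=\min_{k\ne i}T_{kj},$$
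$$F_{ij}=E_j\cap\{z_{ij}D_{ij}(U_{ij})>2\}.$$

Let $S_{ij}$ be the amount that source $i$ sells from $t_j$ until the next change of control or $t_{j+1}$, whichever comes first. If $U_{ij}<h$ and the control is unchanged before $t_j+U_{ij}$, then all sales have ended by that time. Hence
$$S_{ij}\le\mathbf 1_{E_j}\min\{2,z_{ij}D_{ij}(U_{ij})\}.$$

Condition on $\mathcal H_{ij}$ and on all $\omega_k$ with $k\ne i$. This fixes $E_j$, $z_{ij}$ and $U_{ij}$. By independence, the conditional law of $\omega_i$ is its law given $\mathcal H_{ij}$ alone. So (2) gives
$$\mathbb E[\mathbf 1_{\mathcal T_i}S_{ij}]\le B\,\mathbb P(F_{ij})+\delta. \tag{3}$$

On $F_{ij}$, continuity gives $T_{ij}<U_{ij}\le h$. For fixed $j$ the events $F_{ij}$ are therefore disjoint. Moreover, on $F_{ij}$ the open interval $(t_j,t_{j+1})$ contains a change of control or the first stock-out. Thus $\sum_{i,j}\mathbb P(F_{ij})$ is at most 1 in case (i) and at most $N$ in case (ii).

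Sum (3) over $i$ and $j$, and add at most 2 units for each source on which $\mathcal T_i$ fails. This proves (i). In case (ii), the sales still uncounted fall in fewer than $N$ grid intervals and amount to at most $nH/M$ in each. ∎

To change a path quickly without changing its variance, we rotate between independent normals through the angle
$$\psi_{j,w}(t)=\tfrac\pi2\min\{1,(t-t_j)^+/w\}.$$

### 3.2. Limits on informed policies

**Theorem 3.1.** *For all $N\ge1$, we have $\rho^{\rm inf}(n,N)\le CN/\sqrt{\log n}$.*

*Proof.* Put $M=N$ and $a=4/\sqrt{\log n}$. We may assume $a/2<h$, since otherwise the claim follows from $\rho^{\rm inf}\le1$. Give each source an independent copy of
$$X_t=G_j\cos\psi_{j,a/2}(t)+G_{j+1}\sin\psi_{j,a/2}(t),\qquad t\in[t_j,t_{j+1}],$$
where the $G_j$ are independent standard normals. This process is continuous and has variance one. Let $\mathcal T_i$ be the sure event.

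If $zd\le a$, then $zD_{ij}(d)\le a(1+|G_j|+|G_{j+1}|)$. The left side of (2) is then at most $\delta_{ij}:=a(2+|G_j|)$, whose mean is at most $3a$.

If $zd>a$, then $d>a$, so the rotation ends before $t_j+d/2$. In that case $G_{j+1}\ge4/a$ implies $zD_{ij}(d)>2$. Since $G_{j+1}$ is independent of $\mathcal H_{ij}$, condition $(B,3a)$ holds with
$$B=\frac{2}{\mathbb P(G_0\ge\sqrt{\log n})}\le C\sqrt{n\log n}.$$
Lemma 3.1(i) bounds the revenue by $B+3anN\le CnN/\sqrt{\log n}$. Now apply (1). ∎

### 3.3. A family of demand models that imitates itself

Theorem 3.1 rests on Gaussian tails. An oblivious policy faces much heavier ones, because a source that is $R$ times more volatile than expected looks ordinary with probability of order $1/R$. The policy might try to avoid this risk by using only sources that have already revealed their volatility. Our construction gives those sources imitators as well.

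Fix $\epsilon,\gamma\in(0,1/2]$ and set
$$H=1+12\sqrt{\log(2/\epsilon)},\qquad\delta=\epsilon/M.$$
Given $\bar b\in(\delta,2]$, let $\mathcal R$ be the set of powers of two in $(8H/\bar b,\,16H/\delta]$. Its elements exceed $4H$, and $1\le|\mathcal R|\le1+\log_2(2\bar b/\delta)$.

A *type* is a finite, possibly empty, sequence
$$\theta=((j_1,R_1),\dots,(j_L,R_L)),\qquad j_l\in\{0,\dots,M-1\},\quad R_l\in\mathcal R .$$
The $j_l$ need not be ordered. Put $s_0=1$ and $s_l=R_ls_{l-1}$, and call $s=s_L$ the *scale* of $\theta$. With independent standard normals $G_l,G_l',G_l''$, define
$$X_t^\theta=G_0+\sum_{l=1}^Ls_l\big(G_l+G_l'\cos\psi_l(t)+G_l''\sin\psi_l(t)\big),\qquad\psi_l=\psi_{j_l,\ \delta/(2Hs_{l-1})}.$$
Each $X^\theta$ is a continuous centered Gaussian process of constant variance, so it satisfies Assumption 2.1.

Each source draws its own normals and its own type, independently, with
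$$\nu(\theta)=(1-\gamma)\Big(\frac{\gamma}{M|\mathcal R|}\Big)^{L}. \tag{4}$$
We now drop the source index and write $\mathbb P_\theta$ for probability given the type.

With the convention $G_0'=G_0''=0$, let
$$\xi=1+\sum_{l=0}^L2^{l-L}\big(|G_l|+|G_l'|+|G_l''|\big).$$
Then $|G_L|\le\xi$, and $|1+X^\theta_t|\le s\xi$ for all $t$. The weights in the sum total at most 6, so Jensen's inequality gives $\mathbb E_\theta e^{(\xi-1)^2/144}\le\mathbb Ee^{G_0^2/4}=\sqrt2$. Consequently
$$\mathbb P_\theta(\xi>H)\le\epsilon. \tag{5}$$

**Lemma 3.2 (Imitation).** *Fix $j$, $z\in[0,1]$ and $d\in[0,h]$. Let $\theta$ have scale $s$, and suppose that $b_\theta:=\min\{2,zHsd\}$ lies in $(\delta,\bar b]$. Let $R\in\mathcal R$ be the power of two in $(8H/b_\theta,16H/b_\theta]$, and let $\theta'$ be $\theta$ with $(j,R)$ appended. Then, for every measurable set $\mathcal A$ of paths on $[0,t_j]$,*
$$\mathbb P_{\theta'}\big(X\in\mathcal A,\ zD_j(d)>2\big)\ \ge\ \frac{b_\theta}{240H}\,\mathbb P_\theta\big(X\in\mathcal A,\ \xi\le H\big).$$

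*Proof.* Write $X^\theta_t=sG_L+Y_t$, where $Y$ is built from the normals of $\theta$ other than $G_L$. Let $G,G',G''$ be the three additional normals of $\theta'$. Put
$$U=G_L+R(G+G'),\qquad W=G''-G'.$$
Since $zHsd>\delta$, the new rotation takes less than $d/2$. Hence
$$X^{\theta'}_t=\begin{cases}sU+Y_t,&t\le t_j,\\ sU+Y_t+RsW,&t\ge t_j+d/2.\end{cases}$$

The pair $(U,W)$ is independent of the normals in $Y$, and it has two further properties.

- The variance of $U$ is $1+2R^2\le(3R/2)^2$. Its density is therefore at least $2/(3R)$ times the standard normal density everywhere.
- Given $U=u$, the variable $W$ is normal with mean $-Ru/(1+2R^2)$ and variance at least one. If $|u|\le H$, this mean is at most $1/8$ in absolute value, because $R>4H$. Hence $\mathbb P(W\ge1\mid U=u)\ge\mathbb P(G_0\ge9/8)>1/10$.

Fix a value $G_L=u$, and values of the normals in $Y$, for which $X^\theta\in\mathcal A$ and $\xi\le H$. In particular, $|u|\le H$. Now consider type $\theta'$ with the same normals in $Y$, with $U=u$ and with $W\ge1$. Its path agrees with the fixed path up to $t_j$, so it lies in $\mathcal A$. After $t_j+d/2$ its rate is at least $(R-H)s\ge Rs/2$. Therefore
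$$zD_j(d)\ge\frac{zRsd}4\ge\frac{Rb_\theta}{4H}>2.$$
Integrating over the fixed values proves the inequality with the factor $1/(15R)$, which is at least $b_\theta/(240H)$. ∎

**Corollary 3.1.** *Condition $(B,\delta)$ holds with $B=240HM|\mathcal R|/\gamma$ in each of the following cases.*

(a) *Take $\gamma=1/2$, $\bar b=2$ and $\mathcal T=\{\xi\le H\}$. Then $|\mathcal R|\le1+\log_2(4M/\epsilon)$ and $\mathrm{Err}\le3\epsilon n$.*

(b) *Take $\gamma=\epsilon$, $\bar b=\min\{2,H/M\}$ and $\mathcal T=\{\xi\le H,\ L=0\}$. Then $|\mathcal R|\le1+\log_2(2H/\epsilon)$, $\mathrm{Err}\le5\epsilon n$, and $\sup_t\Lambda_t\le H$ on $\mathcal T$.*

*Proof.* In both cases $\min\{2,zD_j(d)\}\le b_\theta\le\bar b$ on $\mathcal T$. The sums below run over types with $\delta<b_\theta\le\bar b$. By Lemma 3.2 and (4),
$$\begin{aligned}
\mathbb E\big[\mathbf 1_{\{X\in\mathcal A\}}\mathbf 1_{\mathcal T}\min\{2,zD_j(d)\}\big]-\delta\,\mathbb P(X\in\mathcal A)
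&\le\sum_\theta\nu(\theta)\,b_\theta\,\mathbb P_\theta(X\in\mathcal A,\ \xi\le H)\\
&\le B\sum_\theta\nu(\theta')\,\mathbb P_{\theta'}(X\in\mathcal A,\ zD_j(d)>2)\\
&\le B\,\mathbb P(X\in\mathcal A,\ zD_j(d)>2).
\end{aligned}$$
The last step holds because $\theta\mapsto\theta'$ is injective. Since $\mathcal A$ is arbitrary, (2) follows with $\delta_{ij}=\delta$. The remaining claims follow from the definitions, (5) and $\mathbb P(L>0)=\gamma$. ∎

### 3.4. Limits on oblivious policies

We can now prove the main result.

**Theorem 3.2.** *For all $N\ge1$,*
$$\rho^{\rm obl}(n,N)\le C\min\Big\{\Big(\frac Nn\Big)^{1/3},\ \frac{N\log^{3/2}n}{n}\Big\},\qquad
\rho^{\rm tr}(n,N)\le C\Big(\frac{N^2}n\Big)^{1/4}.$$
*These bounds already hold in Example 2.1 with independent sources whose variances are constant in time.*

*Proof.* Expected revenue under the prior (4) is an average of expected revenues under Gaussian laws, one for each vector of types. Each of these laws satisfies (1). It therefore suffices to bound revenue under the prior and divide by $n/2$. In each case below we may assume $\epsilon\le1/2$, since otherwise the bound is trivial.

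*Periodic policies, first bound.* Use Corollary 3.1(b) with $M=N$ and $\epsilon=(N/n)^{1/3}$. Since $H|\mathcal R|\le C/\epsilon$, we have $B\le CN/\epsilon^2=C\epsilon n$. By Lemma 3.1(i), revenue is at most $C\epsilon n$.

*Periodic policies, second bound.* Use Corollary 3.1(a) with $M=N$ and $\epsilon=N/n$. Then $H\le C\sqrt{\log n}$ and $|\mathcal R|\le C\log n$. Revenue is at most $B+3N\le CN\log^{3/2}n$.

*Triggered policies.* Use Corollary 3.1(b) with $\epsilon=(N^2/n)^{1/4}$ and $M=\lceil NH/\epsilon\rceil$. Since $H^2|\mathcal R|\le C/\epsilon$, we have $NB\le CN^2/\epsilon^3=C\epsilon n$. Also $nNH/M\le\epsilon n$. By Lemma 3.1(ii), revenue is at most $C\epsilon n$. ∎

## 4. Heuristics that nearly attain the bounds

We return to an arbitrary network and any law satisfying Assumption 2.1. In this section the grid is $\{j/N\}$. Let $y^*$ attain $V(m)$ and put $v_i=\sum_{e:i(e)=i}p_ey_e^*$, so that $\sum_iv_i=V(m)$. We prove our guarantees against $V(m)$, which is at least $J^{\rm UB}$.

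### 4.1. Preliminary properties of demand

Lemma 2.1 of [3] states the following under Assumption 2.1. If $f$ is continuous, nondecreasing and concave with $f(0)=0$, then $\int_0^1\mathbb Ef(\Lambda_{i,t})\,dt\ge0.342f(m_i)$. In particular,
$$\int_0^1\mathbb E\min\{\Lambda_{i,t},m_i\}\,dt\ge0.342\,m_i. \tag{6}$$
The next estimates are proved in the appendix.

**Lemma 4.1.** *The following hold.*

(i) $\int_0^1\mathbb E\Lambda_{i,t}^2\,dt\le17m_i^2$ *for every $i$.*

(ii) $\int_0^1\mathbb P(0<\Lambda_{i,t}\le a)\,dt\le6a/m_i$ *for every $i$ and $a>0$.*

(iii) *Let $\eta\in(0,1)$ and $\Gamma=1+8\sqrt{\log(2nN/\eta)}$. Let $\mathcal E$ be the event that every source $i$ receives less than $\Gamma m_i/N$ demand in every grid interval. Then $\mathbb P(\mathcal E)\ge1-\eta$.*

### 4.2. A scheme that knows expected demand

**Theorem 4.1.** *For all $N\ge1$, we have $\rho^{\rm inf}(n,N)\ge c\min\{1,N/\sqrt{\log n}\}$. If $N\ge C_\epsilon\sqrt{\log n}$, then $\rho^{\rm inf}(n,N)\ge0.342-\epsilon$. The policy depends on the law only through $m$.*

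*Proof.* Let $\alpha=N/(N+\Gamma)$. At each grid time, set $z_e=\alpha y_e^*/m_{i(e)}$ if source $i(e)$ has so far received less than $m_{i(e)}$ demand. Otherwise set $z_e=0$.

On $\mathcal E$, the demand that arrives while source $i$ is open is at least $\min\{D_i,m_i\}$ and less than $m_i/\alpha$. No resource then runs out, and revenue is at least $\alpha\sum_iv_i\min\{D_i/m_i,1\}$. This expression never exceeds $\alpha V(m)$, so (6) gives
$$J^\pi\ge\alpha(0.342-\eta)V(m).$$
Finally, $\Gamma/N\le C_\eta(\sqrt{\log n}/N+N^{-1/2})$. Take $\eta=0.1$ for the first claim and $\eta=\epsilon/2$ for the second. ∎

### 4.3. An oblivious scheme

The scheme measures a crude unit of demand for each source, and then learns which multiples of these units to use as booking limits.

Fix $\eta\le1/4$ with $1/\eta$ an integer, and set
$$Q=\eta^{-5},\qquad J=\eta^{-2},\qquad S=\lceil4Q^2\eta^{-2}\log(nQ+1)\rceil,\qquad \ell=\frac{\lfloor N/(JS)\rfloor}{N}.$$
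Assume $N\ge JS/\eta^2$. Starting at time zero, form $J$ *phases*, each made of $S$ *epochs* of length $\ell$. A phase lasts at most $\eta^2$. So does the remainder of the horizon, during which nothing is sold. Also $1/\ell\le2JS\le C_\eta\log n$.

*Units.* Let $\tau_i$ be the first time at which $\Lambda_i$ has been positive for a total duration of $\eta^2$, with $\tau_i=\infty$ if there is no such time. Put $\mu_i=\int_0^{\tau_i\wedge1}\Lambda_{i,t}\,dt$. Source $i$ is *active* in every phase that starts at or after $\tau_i$. An active source *surges* when its demand within one grid interval reaches $\eta\mu_i\ell$.

*Plans.* A plan for a phase is a vector $\zeta=(\zeta_{eq})\ge0$, indexed by the edges of active sources and by $q\in\{1,\dots,Q\}$, such that
$$\sum_{e:i(e)=i}\sum_q\zeta_{eq}\le1\quad\forall i,\qquad\sum_{e,q}A_e\zeta_{eq}\,q\mu_{i(e)}\le x_0.$$
Its revenue vector is $w_{iq}(\zeta)=q\mu_i\sum_{e:i(e)=i}p_e\zeta_{eq}$. The flow $y_e=\sum_q\zeta_{eq}q\mu_{i(e)}$ is feasible for $V(Q\mu)$, so
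$$\sum_{i,q}w_{iq}(\zeta)\le V(Q\mu)\le QV(D). \tag{7}$$

*Gains.* At the end of an epoch, put $g_{iq}=0$ if source $i$ is inactive or has ever surged. Otherwise put
$$g_{iq}=\min\Big\{1,\ \frac1{q\mu_i\ell}\int_{\rm epoch}\Lambda_{i,t}\,dt\Big\}.$$

*Learning.* We use the following standard result. Let $\mathcal W\subset\mathbb R_+^d$ be nonempty, compact and convex, and put $W=\max_{w\in\mathcal W}\|w\|_1$. There is a deterministic rule that chooses $w^k\in\mathcal W$ from $g^1,\dots,g^{k-1}$ and satisfies, for every sequence $g^1,\dots,g^S\in[0,1]^d$,
$$\sum_{k=1}^S\langle w^k,g^k\rangle\ge\max_{w\in\mathcal W}\sum_{k=1}^S\langle w,g^k\rangle-2W\sqrt{S\log(d+1)}. \tag{8}$$
This is follow-the-regularized-leader with the entropy regularizer [9, Theorem 2.11], after dividing by $W$ and adding a slack coordinate.

> **Learned Booking Limits**
>
> 1. At the start of each phase, restart rule (8) on the revenue vectors of that phase's plans.
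> 2. At the start of each epoch, obtain a plan $\zeta$ from the rule.
> 3. At each grid time, set $z_e=(1-\eta)\sum_q\zeta_{eq}$. The sum runs over those $q$ for which the demand of $i(e)$ so far in the epoch is below $q\mu_{i(e)}\ell$. Inactive and closed sources get zero.
> 4. Close a source permanently when it surges.

The *ideal* version performs Step 4 immediately. The *periodic* version waits for the next grid time and belongs to $\Pi_N$. The *triggered* version performs only the first $N$ closures immediately and belongs to $\Pi^{\rm tr}_{2N}$.

### 4.4. Properties of the scheme

Let $\Delta_i$ be the demand of source $i$ that falls outside the phases in which it is active. The following lemma is proved in the appendix.

**Lemma 4.2.** *We have $\mathbb E\mu_i\le5\eta m_i$ and $\mathbb E\Delta_i\le8\eta m_i$. For every $r>0$,*
$$\mathbb P(\tau_i\le1,\ \mu_i\le m_i/r)\le\frac{24}{\eta^4r}.$$

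On $\mathcal E$, a surge of source $i$ requires $\tau_i\le1$ and $\eta\mu_i\ell<\Gamma m_i/N$. Hence
$$\mathbb P(\mathcal E\cap\{i\text{ surges}\})\le\beta:=\frac{24\Gamma}{\eta^5\ell N}\le C_\eta\frac{\log n\,\sqrt{\log(nN)}}N. \tag{9}$$

**Lemma 4.3.** *There is a random variable $Z\in[0,V(m)]$ with $\mathbb EZ\ge(0.342-38\eta-\beta)V(m)$ such that the ideal version earns at least $Z-\eta V(m)-\eta V(D)$ on every sample path.*

*Proof.* In one epoch, the term $\zeta_{eq}$ is applied to at most $(q+\eta)\mu_{i(e)}\ell\le(1+\eta)q\mu_{i(e)}\ell$ units of demand. The epoch therefore consumes at most $(1-\eta^2)\ell x_0$, and no resource ever runs out. It follows that the epoch earns at least $(1-\eta)\ell\langle w(\zeta),g\rangle$.

Call source $i$ *good* if $\tau_i\le1$, $\mu_i\le m_i\le Q\mu_i$, and it never surges. For a good source put $q_i=\lfloor m_i/\mu_i\rfloor$. In each phase, define a comparison plan $\zeta^*$ by $\zeta^*_{eq_i}=y_e^*/m_i$ on the edges of each good active source $i$, and zero elsewhere. This is a plan because $q_i\mu_i\le m_i$. It depends on the future, which is allowed because (8) holds pathwise.

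Let $Z$ be the sum of $\ell\langle w(\zeta^*),g\rangle$ over all epochs. Then $0\le Z\le V(m)$. By (7), (8) and the choice of $S$, the regret in a phase is at most $\eta SV(D)$. Since $JS\ell\le1$, total revenue is at least $(1-\eta)(Z-\eta V(D))$. This gives the pathwise bound.

For a good source, $q_i\mu_i\ge m_i-\mu_i$. In each epoch in which it is active, it contributes to $Z$ the amount
$$\frac{v_i}{m_i}\min\Big\{q_i\mu_i\ell,\int_{\rm epoch}\Lambda_{i,t}\,dt\Big\}\ge\frac{v_i}{m_i}\int_{\rm epoch}\big(\min\{\Lambda_{i,t},m_i\}-\mu_i\big)\,dt.$$
Hence every source contributes to $Z$ at least $v_i$ times
$$\frac1{m_i}\int_0^1\min\{\Lambda_{i,t},m_i\}\,dt-\frac{\Delta_i+\mu_i}{m_i}-\mathbf 1\{\tau_i\le1,\ Q\mu_i<m_i\}-\mathbf 1\{i\text{ surges}\}.$$
This includes the sources that are not good, for which the expression is nonpositive. (If $\tau_i=\infty$, then $\Delta_i=D_i$.) By (6), Lemma 4.2 and (9), its mean is at least $0.342-13\eta-24\eta-(\eta+\beta)$. ∎

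### 4.5. Performance guarantees

**Theorem 4.2.** *For every $\epsilon>0$:*

(i) *If $N\ge C_\epsilon\, n\log^{3/2}n$, then $\rho^{\rm obl}(n,N)\ge0.342-\epsilon$.*

(ii) *If $N\ge C_\epsilon\sqrt n\,\log^{3/4}n$, then $\rho^{\rm tr}(n,N)\ge0.342-\epsilon$.*

(iii) *If $N\ge C$, then $\rho^{\rm obl}(n,N)\ge c\min\{1,N/(n\log^{3/2}n)\}$.*

*Proof.* Choose $\eta\le\epsilon/43$. Suppose that a policy agrees with the ideal version on an event $\mathcal C$. Revenue is nonnegative and $Z\le V(m)$, so Lemma 4.3 gives
$$J^\pi\ge\big(0.342-40\eta-\beta-\mathbb P(\mathcal C^c)\big)V(m). \tag{10}$$

(i) The periodic version agrees with the ideal one if no source surges. Thus $\mathbb P(\mathcal C^c)\le\eta+n\beta$. For large enough $C_\epsilon$, we have $N\ge JS/\eta^2$, and (9) gives $n\beta\le\eta$. Now apply (10).

(ii) The triggered version agrees with the ideal one if at most $N$ sources surge. By Markov's inequality, $\mathbb P(\mathcal C^c)\le\eta+n\beta/N$. For large enough $C_\epsilon$, we have $N\ge JS/\eta^2$, and both $\beta$ and $n\beta/N$ are at most $\eta$. Apply (10). The policy has at most $2N$ pieces, which we absorb by enlarging $C_\epsilon$.

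(iii) Let $C_1$ be the constant in (i) for $\epsilon=0.042$. Let $k$ be the largest integer in $[2,n]$ with $C_1k\log^{3/2}k\le N$. Run the periodic version on a uniformly random set of $k$ sources. The fluid value of this subnetwork is at least the sum of its $v_i$, so expected revenue is at least $0.3(k/n)V(m)$. Either $k=n$, or $k\ge N/(2C_1\log^{3/2}n)$. ∎

## 5. Conclusion

The constant-mean guarantee of [3] can be approached with a number of updates that does not depend on volatility. Without a demand model, however, no policy can keep a constant ratio on all networks with $o(n)$ periodic or $o(\sqrt n)$ triggered updates. Few of these updates involve optimization. For fixed $\epsilon$, our scheme computes only $O(\log n)$ plans, and its other updates merely switch sales off.

Three questions remain.

(i) *Logarithmic factors.* We do not know whether $O(n)$ periodic updates, or $O(\sqrt n)$ triggered updates, suffice.

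(ii) *Sparse networks and richer controls.* In Example 2.1 every product uses every resource, and sparse networks may need fewer updates. Our lower bounds also count the enforcement of a booking limit as an update. They do not apply to a system that enforces such limits for free.

(iii) *Narrower demand classes.* Our hard processes satisfy Assumption 2.1, but they are not the moving averages of §2.1.1 of [3]. The number of updates needed for that subclass is open.

## Appendix. Proofs for §4

We drop the source index.

*Proof of Lemma 4.1.* Concavity of the variance gives $\sigma_t\ge\sigma_1\sqrt t$. We also have
$$\max\{\lambda,\sigma_t/\sqrt{2\pi}\}\le\mathbb E\Lambda_t\le\lambda+\sigma_t/\sqrt{2\pi}.$$
Integrating yields $\lambda\le m$, $\sigma_1\le4m$ and $m\le\frac32\max\{\lambda,\sigma_1\}$.

(i) We have $\mathbb E\Lambda_t^2\le\lambda^2+\sigma_1^2\le17m^2$.

(ii) Let $\phi$ be the standard normal density. If $\sigma_t>0$, bounding the density by its maximum gives $\mathbb P(0<\Lambda_t\le a)\le a/\sigma_t$. The same probability is always at most $2a/\lambda$. This is trivial if $a>\lambda/2$ or $\sigma_t=0$. In the remaining case, the density on $(0,a]$ is at most $\phi(\lambda/(2\sigma_t))/\sigma_t\le2/\lambda$. Hence
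$$\mathbb P(0<\Lambda_t\le a)\le\frac{2a}{\max\{\lambda,\sigma_t\}}\le\frac{3a}{m\sqrt t},$$
and integration proves the claim.

(iii) Let $\bar X$ be the average of $|X_t|$ over a grid interval. The demand in that interval is at most $(m+\bar X)/N$. Since $\sigma_t\le4m$, Jensen's inequality gives $\mathbb Ee^{\bar X^2/(64m^2)}\le\sqrt2$. Thus $\mathbb P(\bar X\ge(\Gamma-1)m)\le\eta/(nN)$. Take a union bound over sources and intervals. ∎

*Proof of Lemma 4.2.* The quantity $\mu$ integrates $\Lambda$ over a set of measure at most $\eta^2$, namely the times before $\tau$ at which $\Lambda>0$. The quantity $\Delta$ integrates it over a set of measure at most $3\eta^2$: those same times, the rest of the phase containing $\tau$, and the remainder of the horizon. By Cauchy–Schwarz and Lemma 4.1(i),
$$\mathbb E\mu\le\sqrt{17}\,\eta m,\qquad\mathbb E\Delta\le\sqrt{51}\,\eta m.$$

Now suppose $\tau\le1$ and $\mu\le m/r$, and put $a=2m/(r\eta^2)$. Before $\tau$, the rate exceeds $a$ for a duration of at most $\mu/a\le\eta^2/2$. It therefore lies in $(0,a]$ for a duration of at least $\eta^2/2$. By Markov's inequality and Lemma 4.1(ii), this has probability at most $(2/\eta^2)(6a/m)=24/(\eta^4r)$. ∎
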